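\documentclass[letterpaper,journal,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\title{\LARGE Dynamic quantized consensus under DoS attacks:\\ A short proof and a corrected quantization range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Feng, Ran, Ishii and Xu on quantized output feedback consensus under Denial-of-Service (DoS) attacks. It concerns identical linear agents on a connected undirected graph, with a known initial bound and suitable feedback and observer gains. Any zooming-out factor above the spectral radius of the agents' matrix is allowed. If attacks are infrequent enough, an explicit quantization range prevents overflow, and a further bound on attack frequency and duration gives consensus. We give a short, self-contained proof. Observing the loop just before each transmission reduces the four modes of the original analysis to two, and one estimate of the transition matrix then yields both conclusions. The controller, the zooming factors and the two DoS conditions are unchanged. The printed quantization range has a sign error and lacks a factor. We correct both, and show by example that it can overflow as printed.
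\end{abstract}

\section{Introduction}

Vehicles, sensors and processors often have to agree on a common state while exchanging few bits over a channel that can be jammed. The two limitations interact. During a Denial-of-Service (DoS) attack, unstable agents drift away from their neighbors' predictions, and the signal to be encoded may leave the range of the quantizer.

De Persis and Tesi \cite{dpt} described DoS attacks by their average frequency and duration, in the spirit of the average dwell time of Hespanha and Morse \cite{hm}. Quantizers with an adjustable scale go back to Brockett and Liberzon \cite{bl}. The two were combined for a single plant in \cite{wci,fcitd}.

For multi-agent systems without packet losses, a shrinking scale gives consensus with finitely many levels \cite{lfxz,yx}. Feng and Ishii \cite{fi} handled DoS by enlarging the scale at each lost packet, by a factor that depends on the longest possible outage. Ran et al.\ \cite{rflx} developed a scheme that holds the scale during attacks.

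Feng, Ran, Ishii and Xu \cite{frix} showed that, if the input is set to zero during attacks, any zooming-out factor above the spectral radius of the agents' matrix can be used, subject to bounds on the attacks. Their proof, the only one we know, studies a switched system with four modes, one for each status of two consecutive transmissions. They regard the extra modes as the cost of the tight factor. Can this cost be avoided?

It can. The coding error used in \cite{frix} is measured after a transmission, so its update involves the input of one step and the decoder of the next. We follow the prediction error before the transmission. The decoder, the input and the scale then all switch on the same event. This removes the four-mode model and its normalized copy, the reduction to successful instants, the separate overflow checks for one, two and more steps after a success, and the additional argument for consensus between successes.

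The remaining ingredients are known. We take from \cite{frix} the induction on overflow (see also \cite{fi}), the use of a dwell-time estimate, and the triangular matrix $S$ that describes an outage. Runs of lost packets are counted as in \cite[Lemma 3.9]{wci}. Recursions for the prediction error appear in \cite{rflx} for a different controller. No result from these papers is assumed in our proof.

The contributions are as follows.

a) We prove \cite[Theorem 1]{frix} from a single transition estimate, with the same controller, zooming factors and DoS conditions, and with its explicit quantization range corrected in two places (Remark~\ref{rem:compare}).

b) We show that the range cannot be kept as printed. It lacks the overshoot constant $C_J$ of the attack-free loop, and no smaller power of $C_J$ suffices in general.

Section II sets out the model. Section III gives the controller, the theorem and its proof. Section IV contains the example behind b), which the proof does not use. Section V concludes.

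\textbf{Notation.} The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The spectral radius is $\rho(\cdot)$, and $|\Xi|$ is the total length of a union $\Xi$ of intervals. For a matrix $X$, put $X_N:=I_N\otimes X$. A signal without an agent index is the stack of the $N$ agents' signals.

\section{Framework}

We use the model of \cite{frix}.

\textbf{Communication graph.} The $N\ge2$ agents are the nodes of a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L_{\mathcal G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\subsection{System description}

Step $k$ takes place at time $k\Delta$, where $\Delta>0$. Agent $i$ obeys
\begin{equation}\label{plant}
x_i(k+1)=Ax_i(k)+Bu_i(k),\quad y_i(k)=Cx_i(k),
\end{equation}
where $x_i(k)\in\mathbb R^n$, $\rho(A)\ge1$, and $\|x_i(0)\|_\infty\le C_{x_0}$ for a known constant $C_{x_0}$. Let
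\[
\delta_i(k):=x_i(k)-\frac1N\sum_{j=1}^Nx_j(k).
\]
Consensus means that $\delta(k)\to0$.

\textbf{Uniform quantizer.} Given $\sigma>0$ and a positive integer $R$, the map $Q_R$ rounds each coordinate to the nearest element of $\{0,\pm2\sigma,\dots,\pm2R\sigma\}$, with ties rounded away from zero. Thus
\begin{equation}\label{quant}
\|v\|_\infty\le(2R+1)\sigma\ \Longrightarrow\ \|v-Q_R(v)\|_\infty\le\sigma .
\end{equation}

\subsection{Time-constrained DoS}

Attacks start at times $\Delta\le h_0<h_1<\cdots$. The $q$-th attack blocks all links on $\{h_q\}\cup[h_q,h_q+\tau_q)$, where $\tau_q\ge0$. Step $k\ge1$ \emph{fails} if the time $k\Delta$ is blocked, and is \emph{successful} otherwise. Let $\nu(\tau,t)$ count the attacks starting in $[\tau,t]$, and let $\Xi(\tau,t)$ be the blocked part of $[\tau,t]$. The following assumptions come from \cite{dpt}.

\begin{assumption}[DoS frequency]\label{as:freq}
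For some $\eta\ge0$ and $\tau_D>0$, we have $\nu(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}

\begin{assumption}[DoS duration]\label{as:dur}
For some $\kappa\ge0$ and $T>1$, we have $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}

The next count is known \cite{fcitd}. We include its proof.

\begin{lemma}\label{lem:count}
Let $\beta:=1/T+\Delta/\tau_D$. Under Assumptions \ref{as:freq} and \ref{as:dur}, at most $\eta+\kappa/\Delta+\beta k$ of the steps $1,\dots,k$ fail.
\end{lemma}

\emph{Proof.} The set $\Xi(\Delta,k\Delta)$ consists of at most $\nu(\Delta,k\Delta)$ disjoint intervals. An interval of length $\ell$ contains at most $1+\ell/\Delta$ sampling times. So there are at most $\nu(\Delta,k\Delta)+|\Xi(\Delta,k\Delta)|/\Delta$ failures, and the assumptions give the claim. \qedp

\section{Main results}

\subsection{Control architecture}

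We recall the controller of \cite{frix} in stacked form. The agents run local observers
\begin{equation}\label{obs}
\hat x(k+1)=A_N\hat x(k)+B_Nu(k)+F_N\bigl(y(k)-C_N\hat x(k)\bigr).
\end{equation}
Agent $i$ and its neighbors hold identical copies of a decoded value $\tilde x_i$ of $\hat x_i$, and all agents share a scale $\theta$. Initially $\hat x(0)=\tilde x(0)=0$, $u(0)=0$ and $\theta(0)=\theta_0>0$.

At step $k\ge1$ the agents form the \emph{prediction error}
\[
z(k):=\hat x(k)-A_N\tilde x(k-1)
\]
and try to send $q(k):=Q_R\bigl(z(k)/\theta(k-1)\bigr)$. If the step is successful, they set
\begin{equation}\label{succ}
\begin{gathered}
\tilde x(k)=A_N\tilde x(k-1)+\theta(k-1)q(k),\\
u(k)=-(L_{\mathcal G}\otimes K)\tilde x(k),\quad \theta(k)=\gamma_1\theta(k-1).
\end{gathered}
\end{equation}
If it fails, they set
\begin{equation}\label{fail}
\tilde x(k)=A_N\tilde x(k-1),\ \ u(k)=0,\ \ \theta(k)=\gamma_2\theta(k-1).
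\end{equation}
The quantizer \emph{overflows} at step $k$, successful or not, if $\|z(k)\|_\infty>(2R+1)\sigma\theta(k-1)$.

Put $J:=\operatorname{diag}(A-\lambda_2BK,\dots,A-\lambda_NBK)$ and $E:=A-FC$. The gains and zooming factors are required to satisfy
\begin{equation}\label{zoom}
\max\{\rho(J),\rho(E)\}<\gamma_1<1,\qquad \gamma_2>\rho(A).
\end{equation}
This includes the choice $\rho(E)\le\rho(J)<\gamma_1$ of \cite{frix}.

We count step $0$ as successful and set $\theta(-1):=\theta_0/\gamma_1$. The second line of \eqref{succ} then holds at $k=0$ too. Let $\Omega\ni0$ be the set of successful steps.

\subsection{Dynamics of the multi-agent systems}

Define the errors $e_o:=x-\hat x$ and $e_c:=\hat x-\tilde x$, and the matrices
\begin{gather*}
L:=L_{\mathcal G}\otimes BK,\quad G:=A_N-L,\quad H:=A_N+L,\\
P:=L+F_NC_N,\qquad
S:=\begin{bmatrix}A_N&F_NC_N\\0&E_N\end{bmatrix}.
\end{gather*}
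By \eqref{plant} and \eqref{obs}, for every $k\ge0$,
\begin{align}
e_o(k+1)&=E_Ne_o(k),\label{eo}\\
z(k+1)&=A_Ne_c(k)+B_Nu(k)+F_NC_Ne_o(k).\label{z}
\end{align}

\textbf{Case a)} $k\in\Omega$. Since $Lx=L\delta$, we have $B_Nu(k)=-L(\delta(k)-e_o(k)-e_c(k))$. The $N$ blocks of this vector sum to zero, so it does not affect the average state. Hence
\begin{subequations}\label{modea}
\begin{align}
\delta(k+1)&=G\delta(k)+L\bigl(e_o(k)+e_c(k)\bigr),\label{da}\\
z(k+1)&=-L\delta(k)+He_c(k)+Pe_o(k).\label{za}
\end{align}
\end{subequations}

\textbf{Case b)} $k\notin\Omega$. Now $u(k)=0$ and $e_c(k)=z(k)$, so
\begin{equation}\label{modeb}
\delta(k+1)=A_N\delta(k),\quad
\begin{bmatrix}z(k+1)\\e_o(k+1)\end{bmatrix}
=S\begin{bmatrix}z(k)\\e_o(k)\end{bmatrix}.
\end{equation}

The vector $\delta$ is the orthogonal projection of $x$ onto $\mathcal D:=\{v\in(\mathbb R^n)^N:\sum_iv_i=0\}$. This subspace contains the range of $L$ and is invariant under $A_N$ and $G$. An orthonormal eigenbasis of $L_{\mathcal G}$ shows that $G|_{\mathcal D}$ is orthogonally similar to $J$. Let $M_k:=G|_{\mathcal D}$ for $k\in\Omega$ and $M_k:=A_N|_{\mathcal D}$ otherwise, and put
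\[
\Phi(k,j):=M_k\cdots M_{j+1},\qquad \Phi(j,j):=I .
\]

\subsection{Quantized consensus}

Fix $\gamma_0\in(0,1)$ and $C_A,C_J,C_2,C_4\ge1$ such that, for all integers $m\ge0$,
\begin{equation}\label{powers}
\begin{aligned}
\|A^m\|&\le C_A(\gamma_0\gamma_2)^m,&\|J^m\|&\le C_J(\gamma_0\gamma_1)^m,\\
\|E^m\|&\le C_2\gamma_1^m,&\|S^m\|&\le C_4\gamma_2^m .
\end{aligned}
\end{equation}
By \eqref{zoom} and $\rho(S)=\rho(A)$, such constants exist for every $\gamma_0\in(0,1)$ above $\max\{\rho(J)/\gamma_1,\rho(A)/\gamma_2\}$. In \cite{frix}, $\gamma_0$ equals this maximum, and each matrix power is bounded by a constant times the same power of the spectral radius. Those constants satisfy \eqref{powers}. Set
\[
\gamma_3:=(C_AC_J)^{\Delta/\tau_D}\gamma_0,\qquad C_1:=C_J(C_AC_J)^\eta .
\]

The following lemma compares the transition matrix with the scale.

\begin{lemma}\label{lem:key}
Under Assumption \ref{as:freq} and \eqref{powers}, for $j\in\Omega\cup\{-1\}$ and every $k\ge j$,
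\[
\|\Phi(k,j)\|\le C_1\gamma_3^{\,k-j}\,\frac{\theta(k)}{\theta(j)} .
\]
\end{lemma}

\emph{Proof.} Cut the steps $j+1,\dots,k$ into maximal runs of successes and of failures. A successful run of length $m$ multiplies $\theta$ by $\gamma_1^m$ and contributes to $\Phi$ a factor of norm at most $C_J(\gamma_0\gamma_1)^m$. For a failed run these numbers are $\gamma_2^m$ and $C_A(\gamma_0\gamma_2)^m$. If there are $b$ failed runs, there are at most $b+1$ successful ones. Therefore
\[
\|\Phi(k,j)\|\le C_J(C_AC_J)^b\gamma_0^{\,k-j}\,\theta(k)/\theta(j).
\]
If a failed run begins at step $p$, then $p-1\in\Omega$, so an attack starts in $((p-1)\Delta,p\Delta]$. These $b$ attacks are distinct and start in $[\max\{j,1\}\Delta,k\Delta]$. Assumption \ref{as:freq} gives $b\le\eta+(k-j)\Delta/\tau_D$, which proves the claim. \qedp

The quantization range is expressed through
\begin{align*}
c_x&:=C_{x_0}/\theta_0,\qquad c_o:=C_2c_x,\qquad c_q:=\sigma/\gamma_1,\\
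c_d&:=\frac{\|L\|(c_o+c_q)}{\gamma_1(1-\gamma_3)},\qquad C_3:=C_1\max\{c_x,c_d\},\\
C_5&:=\bigl((\|L\|C_3+\|H\|c_q+\|P\|c_o)^2+\|E\|^2c_o^2\bigr)^{1/2},\\
\zeta&:=\max\bigl\{1,\ C_4\|[A\ \ FC]\|_\infty/\gamma_2\bigr\}.
\end{align*}

\begin{theorem}\label{thm}
Let the agents \eqref{plant} use the controller \eqref{obs}--\eqref{fail}, with \eqref{zoom} and \eqref{powers}. Let the attacks satisfy Assumptions \ref{as:freq} and \ref{as:dur} and
\begin{equation}\label{freq}
\frac{\Delta}{\tau_D}\ln(C_AC_J)<-\ln\gamma_0,
\end{equation}
that is, $\gamma_3<1$. If
\begin{equation}\label{range}
(2R+1)\sigma\ge\zeta C_5\sqrt{Nn},
\end{equation}
then the quantizer never overflows, and
\begin{equation}\label{env}
\|\delta(k)\|\le C_3\sqrt{Nn}\,\theta(k)\qquad\text{for all }k\ge0 .
\end{equation}
If in addition
\begin{equation}\label{level}
\frac1T+\frac{\Delta}{\tau_D}<\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1},
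\end{equation}
then $\delta(k)\to0$ exponentially.
\end{theorem}

\emph{Proof.} Since $\gamma_2>1>\gamma_1$, we always have $\theta(k)\ge\gamma_1\theta(k-1)$. So \eqref{eo} and $e_o(0)=x(0)$ give
\begin{equation}\label{eob}
\|e_o(k)\|\le C_2\gamma_1^k\|x(0)\|\le c_o\sqrt{Nn}\,\theta(k).
\end{equation}
We argue by induction. Fix $k\ge0$ and suppose that there is no overflow at steps $1,\dots,k$, which is vacuous for $k=0$. By \eqref{quant}, \eqref{succ} and $e_c(0)=0$, every $j\in\Omega$ with $j\le k$ satisfies
\begin{equation}\label{ecb}
\|e_c(j)\|\le\sigma\sqrt{Nn}\,\theta(j-1)=c_q\sqrt{Nn}\,\theta(j).
\end{equation}

\emph{a) The disagreement.} For $0\le p\le k$, equations \eqref{da} and \eqref{modeb} give
\begin{align*}
\delta(p)={}&\Phi(p-1,-1)\delta(0)\\
&+\sum_{j\in\Omega,\ j<p}\Phi(p-1,j)L\bigl(e_o(j)+e_c(j)\bigr).
\end{align*}
Apply Lemma \ref{lem:key}, \eqref{eob}, \eqref{ecb} and $\|\delta(0)\|\le\|x(0)\|\le\sqrt{Nn}\,C_{x_0}$. The factors $\theta(j)$ cancel, leaving
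\begin{align*}
\frac{\|\delta(p)\|}{\sqrt{Nn}\,\gamma_1\theta(p-1)}
&\le C_1\Bigl(\gamma_3^pc_x+(1-\gamma_3)c_d\sum_{l=0}^{p-1}\gamma_3^{\,l}\Bigr)\\
&=C_1\bigl(\gamma_3^pc_x+(1-\gamma_3^p)c_d\bigr)\le C_3 .
\end{align*}
As $\gamma_1\theta(p-1)\le\theta(p)$, the bound \eqref{env} holds up to step $k$.

\emph{b) The next transmission.} Let $s$ be the last successful step with $s\le k$. Put $m:=k-s$, and let $v$ be the stack of $z(s+1)$ and $e_o(s+1)$. Inserting the bounds \eqref{env}, \eqref{eob} and \eqref{ecb} at step $s$ into \eqref{za} and \eqref{eo} gives
\[
\|v\|\le C_5\sqrt{Nn}\,\theta(s).
\]
The steps $s+1,\dots,k$ fail. Hence $\theta(k)=\gamma_2^m\theta(s)$ and, by \eqref{modeb}, $z(k+1)=[I\ \ 0]S^mv$. Moreover,
\[
\|[I\ \ 0]S^mv\|_\infty\le\zeta\gamma_2^m\|v\| .
\]
For $m=0$ this holds because $\zeta\ge1$. For $m\ge1$ it follows from $[I\ \ 0]S^m=[A_N\ \ F_NC_N]S^{m-1}$ and \eqref{powers}. Thus
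\[
\|z(k+1)\|_\infty\le\zeta C_5\sqrt{Nn}\,\theta(k)\le(2R+1)\sigma\theta(k),
\]
and there is no overflow at step $k+1$. This completes the induction and proves \eqref{env} for all $k$.

\emph{c) Consensus.} By Lemma \ref{lem:count},
\[
\theta(k)\le\theta_0(\gamma_2/\gamma_1)^{\eta+\kappa/\Delta}\bigl(\gamma_1^{1-\beta}\gamma_2^{\beta}\bigr)^k .
\]
Condition \eqref{level} says that $\gamma_1^{1-\beta}\gamma_2^\beta<1$, so the last claim follows from \eqref{env}. \qedp

\begin{remark}\label{rem:compare}
Conditions \eqref{freq} and \eqref{level} are those of \cite[Theorem 1]{frix}. So is the formula \eqref{range}, apart from two entries of $C_5$.

First, \cite{frix} prints $P=L-F_NC_N$. That matrix is introduced through the identity \eqref{za}, which requires the plus sign by \eqref{z}.

Second, in place of $C_3$, \cite{frix} uses
\[
C_3^*:=(C_AC_J)^\eta\max\{2c_x,\ C_Ac_d\}.
\]
Its product estimate allows one factor $C_J$ per attack, although $b$ attacks can separate $b+1$ successful runs. We have $C_3\le C_JC_3^*$. Hence Theorem \ref{thm} contains the statement of \cite{frix} with the sign corrected and the missing factor restored. When $C_J\le\min\{2,C_A\}$ we even have $C_3\le C_3^*$. Section IV shows that the factor is needed in general, with either sign in $P$. \qedp
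\end{remark}

\begin{remark}
The proof also applies to a directed graph, provided that all agents know which steps fail. Let $\Pi$ be the orthogonal projection onto $\mathcal D$. We still have $Lx=L\delta$, so the only change in \eqref{modea} and \eqref{modeb} is that $G$ and $L$ become $\Pi G$ and $\Pi L$ in \eqref{da}. Define $J$ as the matrix of $\Pi G|_{\mathcal D}$ in an orthonormal basis. Since $\|\Pi L\|\le\|L\|$, Theorem \ref{thm} holds with its hypotheses imposed on this $J$. \qedp
\end{remark}

\section{Numerical example}

We construct a system that meets the printed hypotheses of \cite[Theorem 1]{frix} and overflows. Its feedback acts only once every $n$ steps, and the attacker blocks the first such step. The trajectory can be computed by hand.

Let $n\ge3$ and $1/3\le r<1/2$, and let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. Take $N=2$ and $a_{12}=1/2$, so that $\lambda_2=1$. Let $A$ be the cyclic shift, with $Ab_i=b_{i+1}$ for $i<n$ and $Ab_n=b_1$. Set
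\begin{gather*}
B=C=I_n,\qquad F=A,\qquad K=(1-r^n)b_1b_n^\top,\\
\gamma_1=\sigma=1/2,\qquad \gamma_2=2,\qquad \theta_0=C_{x_0}=1 .
\end{gather*}
Then $A$ is orthogonal, $E=0$, and $\|S^m\|=\sqrt2$ for $m\ge1$. The matrix $J=A-K$ satisfies $\|J\|=1$ and $J^n=r^nI_n$. Hence $\rho(J)=r$ and $\|J^m\|\le r^{1-n}r^m$. The constants of \cite{frix} may therefore be taken as
\[
C_A=C_2=1,\quad C_J=r^{1-n},\quad C_4=\zeta=\sqrt2,\quad\gamma_0=2r .
\]

The attacks are pulses ($\tau_q=0$) at $h_q=(n-1)\Delta+q\tau_D$. They satisfy Assumptions \ref{as:freq} and \ref{as:dur} with $\eta=1$, $\kappa=0$ and $T=4$. Choose $\tau_D>(n+1)\Delta$ so large that $\gamma_3\le r+1/2$. Then \eqref{freq} and \eqref{level} hold, and $n-1$ is the only failed step among $1,\dots,2n$.

\emph{The printed range.} Here $c_x=c_o=c_q=1$, $\|L\|\le1$, $\|H\|\le2$ and $\|L\pm F_NC_N\|\le2$. So $C_3^*\le8C_J/(1-2r)$. Since $C_J\ge4$, the range required in \cite{frix}, with either sign in $P$, is at most
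\begin{equation}\label{printed}
\sqrt2\,(C_3^*+4)\sqrt{2n}\le\frac{18\sqrt n}{1-2r}\,r^{1-n}.
\end{equation}

\emph{The trajectory.} Let $x_1(0)=-x_2(0)=b_1$. The two agents have opposite signals at all times, so $u_1(k)=-K\tilde x_1(k)$ at successful steps. Since $E=0$, we have $\hat x(k)=x(k)$ for $k\ge1$. The first message $z_1(1)=b_2$ is quantized exactly, so $\tilde x_1(1)=x_1(1)=Ab_1$.

For $1\le k\le2n-2$, the vector $KA^kb_1$ vanishes except at the failed step $n-1$. By induction, $u(k)=0$, $z(k+1)=0$ and $\tilde x_1(k+1)=x_1(k+1)=A^{k+1}b_1$ for these $k$. At step $2n-1$ the feedback acts for the first time, and $z_1(2n)=-Kb_n$. As $\theta(2n-1)=2^{3-2n}$,
\begin{equation}\label{actual}
\frac{\|z(2n)\|_\infty}{\theta(2n-1)}=(1-r^n)\,2^{2n-3}.
\end{equation}

For $r=1/3$ and $n=25$, the bound \eqref{printed} is $270\cdot3^{24}<7.7\times10^{13}$, whereas \eqref{actual} exceeds $1.4\times10^{14}$. The quantizer with $R=10^{14}$ satisfies the printed condition and overflows at step $50$.

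More generally, given $0\le\mu<1$, choose $r$ so close to $1/2$ that $r^{-(1+\mu)}<4$. For large $n$, \eqref{actual} exceeds $C_J^\mu$ times \eqref{printed}. So the factor $C_J$ in Remark \ref{rem:compare} cannot be replaced by a smaller power of $C_J$.

\section{Conclusions and future research}

Seen just before each transmission, the closed loop of \cite{frix} has two modes, and its transition matrix switches together with the quantizer scale. Comparing the two bounds the disagreement at every step. Under the original DoS conditions and the corrected range, both the absence of overflow and consensus follow from that bound.

We have not treated the separate result of \cite{frix} on scalar agents, where the zooming-out factor lies below $\rho(A)$. It would also be useful to know for which graphs the factor $\sqrt N$ in \eqref{range} can be removed.

\end{document}
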